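\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Vol}{\operatorname{Vol}}
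\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\per}{\operatorname{per}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Smallest fluctuations of the volume of random simplices]
{The smallest fluctuations of the volume of\\ random simplices in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinned random simplices of dimension $p$ in $\R^n$ are studied whose generating vectors are independent with a common, but otherwise arbitrary, distribution. For $C\sqrt n\le p\le n$ the logarithmic volume is shown to fall outside any given interval of length $c(p/n)^{3/2}$ with probability at least $c$, where $c,C>0$ are absolute constants. If $\sqrt n\ll p\ll n$, the scale $(p/n)^{3/2}$ is attained by vectors drawn from mutually unbiased bases, whereas every elliptical distribution produces fluctuations of order at least $p/n$. For $p\ll\sqrt n$ there is no lower bound of this kind. The variance behaves differently: if $p\to\infty$ and $p/n\to0$, it is asymptotically minimized, among all distributions, by the uniform distribution on the sphere. Both lower bounds are deduced from an inverse theorem for positive definite matrices most of whose half-size principal minors nearly agree.
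\end{abstract}

\maketitle

\section{Introduction}

The volume of a simplex with random vertices is among the oldest objects of geometric probability, and its behaviour in growing dimension is by now well understood for several families of distributions. Central limit theorems for the logarithmic volume are available for Gaussian, beta and spherical vertices \cite{GKT}, for product measures and for radial measures on $\ell_q$-balls \cite{ABGK}, and for rotationally invariant distributions \cite{HJP}. They are closely tied to the logarithmic law for random determinants, see for example \cite{NV}.

To fix the setting, let $p\le n$, let $\bx_1,\ldots,\bx_p$ be independent and identically distributed (i.i.d.) random vectors in $\R^n$, and put $\X=(\bx_1,\ldots,\bx_p)^\top$. The pinned simplex $\Delta\X$ is the convex hull of these vectors and the origin, and
\begin{equation}\label{eq:vol}
\log\Vol_p(\Delta\X)=\tfrac12\log\det(\X\X^\top)-\log(p!),
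\end{equation}
with $\log0=-\infty$. Gusakova, Heiny and Th\"ale \cite{GHT} treated elliptical vectors $\bx_i=R_i\bA\bu_i$, where $\bu_i$ is uniform on the unit sphere and $R_i$ is an independent radius, in the regime $p/n\to\gamma\in(0,1)$. For constant radii and $\bA\bA^\top$ close to a multiple of the identity they proved that \eqref{eq:vol} is asymptotically normal with a variance of constant order. Their condition on $\bA$ was recently weakened by Shan and Li \cite{SL}. Moreover, \cite[Lemma 3.5]{GHT} shows that the asymptotic variance of $\log\det(\X\X^\top)$ in their theorem is never below its spherical value $-2\gamma-2\log(1-\gamma)$, which is about $\gamma^2$ for small $\gamma$.

Fluctuations of constant order are very small for a function of $p$ independent vectors. We ask how much smaller they can become once ellipticity is given up. Is there a distribution for which the volume is asymptotically deterministic when $p/n\to\gamma>0$? Is the sphere the best possible choice? We know of no earlier lower bound that holds without assumptions on the distribution. The closest result is due to Chatterjee \cite[Section 2.5]{Cha}, whose notion of a lower bound on fluctuations \cite[Definition 1.1]{Cha} we adopt. He treats determinants of matrices built from independent variables with a smooth density by rescaling these variables. This detects the fluctuation of the radii, which is absent for unit vectors.

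We obtain the following answers.
\begin{itemize}
\item[(i)] For \emph{every} distribution on $\R^n$ and $C_0\sqrt n\le p\le n$, with an absolute constant $C_0$, the logarithmic volume has fluctuations of order at least $(p/n)^{3/2}$ (Theorem \ref{thm:lower}). In particular, no distribution improves on the order found in \cite{GHT} for $p/n\to\gamma\in(0,1)$. The bound extends to unpinned simplices and to random convex bodies.
\item[(ii)] The exponent $3/2$ is optimal. For $p=o(n)$, vectors drawn from a union of mutually unbiased bases have fluctuations of order at most $(p/n)^{3/2}$ (Theorem \ref{thm:example}). If also $p\to\infty$, they beat every elliptical distribution by a factor of order $\sqrt{p/n}$. The threshold $\sqrt n$ in (i) is optimal up to a constant as well.
\item[(iii)] This gain cannot be seen in the variance. If $p\to\infty$ and $p=o(n)$, no distribution has an asymptotically smaller variance than the spherical one (Theorem \ref{thm:var}).
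\end{itemize}

Section \ref{sec:results} contains the precise statements, beginning with the deterministic Theorem \ref{thm:inverse} on which (i) and (iii) rest. That theorem is proved in Section \ref{sec:inverse}, and the results on random simplices are proved in Section \ref{sec:random}. Auxiliary lemmas are gathered in two appendices.

\section{Lower bounds for the logarithmic volume of random simplices}\label{sec:results}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or an array. The submatrix of $\bM$ with rows $S$ and columns $S'$ is $\bM_{S,S'}$, and $\bM_S=\bM_{S,S}$. We abbreviate $Z\cup\{a\}$ to $Z+a$ and $\{1,\ldots,N\}$ to $[N]$, and $\one$ is the vector of ones.

\subsection{Inverse theorem for principal minors}

Let $\bG$ be a real positive semidefinite matrix of order $N=2m$. We call $\bG$ \emph{$(\vep,\eta)$-flat}, at level $v>0$, if
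\[
v\le\det\bG_S\le ve^{\eta}
\]
holds for at least a proportion $1-\vep$ of the sets $S\subset[N]$ with $|S|=m$. For positive definite $\bG$ consider the Cayley transforms
\[
\bH_t(\bG)=(\bG-t\bI)(\bG+t\bI)^{-1},\qquad t>0.
\]
These are symmetric matrices of norm at most one, and their trace decreases strictly from $N$ to $-N$ as $t$ increases. The one with trace zero is denoted by $\bH(\bG)$.

\begin{theorem}\label{thm:inverse}
There are absolute constants $\vep_0,\eta_0\in(0,1/2)$ and $m_0,C<\infty$ with the following property. Let $m\ge m_0$ and $0\le\eta\le\eta_0$, and let $\bG$ be a positive semidefinite matrix of order $2m$ which is $(\vep_0,\eta)$-flat at level $v$.
\begin{enumerate}
\item[(a)] If $\bG$ is positive definite, then $\|\bH(\bG)\|_F^2\le C(1+m\eta^{2/3})$.
\item[(b)] If $Z$ is a uniform random subset of $[2m]$ of size $m-1$, then
\[
\E\sum_{a,b\notin Z,\ a\ne b}(\det\bG_{Z+a,Z+b})^2\le Cv^2(1+m\eta^{2/3}).
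\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(1)] No bound on the condition number is assumed. The matrix $\bI+\alpha\one\one^\top$ is $(0,0)$-flat for every $\alpha\ge0$. Hence $\bG$ itself need not be close to a multiple of the identity, and the summand $1$ cannot be dropped.
\item[(2)] The statement is in the spirit of inverse Littlewood--Offord theorems, which derive structure from the concentration of a linear or quadratic form in random signs \cite{NVsurvey,KS}. Here the degree of the polynomial grows with the number of variables, and we assume concentration with probability close to one.
\end{enumerate}
\end{remark}

The proof starts from the fact that the half-size minors of $\bG$ are proportional to the values of $\det(\bI+\diag(\xi)\bH)$ at balanced sign vectors $\xi$. If $\bH$ is small in a suitable entrywise norm, this polynomial is governed by its terms of low degree. The quadratic term can be nearly constant on balanced vectors. We show that the squared entries of $\bH$ must then form a weighted graph with many triangles, so that the cubic term fluctuates. This is the origin of the exponent $3/2$. The main difficulty is that smallness of $\bH$ is not known beforehand. We obtain it by induction along a chain of Schur complements, each step of which is essentially a perturbation of bounded rank.

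\subsection{Fluctuations of the volume of random simplices and convex bodies}

Our main result is the following.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $C_0\sqrt n\le p\le n$ and let $\bx_1,\ldots,\bx_p$ be i.i.d.\ random vectors in $\R^n$ with an arbitrary distribution. Then every interval $J\subset\R$ of length at most $c_0(p/n)^{3/2}$ satisfies
\[
\P\big(\log\Vol_p(\Delta\X)\in J\big)\le1-c_0 .
\]
\end{theorem}

\begin{corollary}
Under the same assumptions, the conclusion also holds if $\Delta\X$ is replaced by the random convex body $\X^\top\Sigma$, where $\Sigma\subset\R^p$ is a fixed convex body, or by the convex hull of $p+1$ i.i.d.\ points $\bx_0,\ldots,\bx_p$.
\end{corollary}

\begin{proof}
We have $\Vol_p(\X^\top\Sigma)=p!\Vol_p(\Sigma)\Vol_p(\Delta\X)$, as in \cite{GHT}. For the second claim, condition on $\bx_0$ and apply the theorem to the vectors $\bx_i-\bx_0$.
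\end{proof}

We next describe a distribution that attains the bound. Orthonormal bases of $\R^d$ are \emph{mutually unbiased} if $\langle\bx,\by\rangle^2=1/d$ whenever $\bx$ and $\by$ belong to different bases. If $d\ge 4$ is a power of $4$, there exist $d/2+1$ such bases \cite{CS,CCKS}. Given $n\ge8$, let $d$ be the power of $4$ in $(n/4,n]$, and let $\mathcal V_n\subset\R^d\subset\R^n$ be the union of $d/2$ of them.

\begin{theorem}\label{thm:example}
Let $1\le p\le n/8$ and let $\bx_1,\ldots,\bx_p$ be independent and uniform on $\mathcal V_n$. With an absolute constant $C$, for all $s>0$,
\[
\P\bigg(\Big|\log\det(\X\X^\top)-\sum_{j=1}^{p-1}\log\Big(1-\frac jd\Big)\Big|>s\Big(\frac pn\Big)^{3/2}\bigg)\le C\Big(\frac1{s^2}+\frac{p^2}{n^2}\Big).
\]
\end{theorem}

In terms of the variance, on the other hand, the sphere cannot be beaten.

\begin{theorem}\label{thm:var}
Let $p=p_n\to\infty$ with $p/n\to0$. For each $n$, let $\bx_1,\ldots,\bx_p$ be i.i.d.\ random vectors in $\R^n$ such that $\log\Vol_p(\Delta\X)$ is square integrable. Then
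\[
\liminf_{n\to\infty}\ \frac{n^2}{p^2}\Var\big(\log\Vol_p(\Delta\X)\big)\ge\frac14 .
\]
For the uniform distribution on the sphere the limit exists and equals $1/4$.
\end{theorem}

\begin{remark}\label{rem:main}
\begin{enumerate}
\item[(1)] Let us compare with elliptical vectors, and put $\bU=(\bu_1,\ldots,\bu_p)^\top$. It is classical that $\det(\bU\bU^\top)$ is a product of independent beta variables with parameters $((n-j)/2,j/2)$, $1\le j<p$. The $k$th cumulant of its logarithm is thus
\[
\sum_{j=1}^{p-1}\Big[\psi^{(k-1)}\Big(\frac{n-j}2\Big)-\psi^{(k-1)}\Big(\frac n2\Big)\Big],
\]
where $\psi$ is the digamma function. If $p\to\infty$ and $p=o(n)$, this is asymptotic to $p^2/n^2$ for $k=2$, and it is $O(p^2/n^k)$ for each $k\ge3$. Hence $\log\det(\bU\bU^\top)$ is asymptotically normal on the scale $p/n$, and the last assertion of Theorem \ref{thm:var} follows.

For $\bx_i=R_i\bA\bu_i$, the ratio $\det(\X\X^\top)/\det(\bU\bU^\top)$ is a function of the radii and the row space of $\bU$. By rotational invariance it is independent of $\bU\bU^\top$. In this regime every elliptical distribution therefore has fluctuations of order at least $p/n$.
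\item[(2)] Theorems \ref{thm:example} and \ref{thm:var} are compatible because of the term $p^2/n^2$ in the former. It accounts for the event that two vertices coincide.
\item[(3)] If the $\bx_i$ are uniform on one orthonormal basis, then $\det(\X\X^\top)=1$ with probability at least $1-p^2/(2n)$. So Theorem \ref{thm:lower} has no analogue for $p=o(\sqrt n)$.
\item[(4)] The order in Theorem \ref{thm:lower} is optimal for $p=o(n)$ by Theorem \ref{thm:example}, and for $p/n\to\gamma\in(0,1)$ by \cite[Theorem 2.1]{GHT}. We make no such claim for $p/n\to1$, where the spherical fluctuations are unbounded. Whether they are unbounded for every distribution when $p=n$ is left open.
\end{enumerate}
\end{remark}

\section{Proof of Theorem \ref{thm:inverse}}\label{sec:inverse}

\subsection{Some notation}
From now on $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. Let $N=2m$ and equip the slice
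\[
\Omega_N=\big\{\xi\in\{-1,1\}^N:\xi_1+\cdots+\xi_N=0\big\}
\]
with the uniform distribution. The norms $\|\cdot\|_{L^q}$ and the standard deviation $\sd(\cdot)$ refer to this distribution. For a multilinear polynomial $f=\sum_S\hat f(S)\xi^S$, where $\xi^S=\prod_{a\in S}\xi_a$, we set
\[
\|f\|_*^2=\sum_S12^{|S|}|\hat f(S)|^2 .
\]
By Lemma \ref{lem:upper} we have $\|f\|_{L^4}\lesssim\|f\|_*$, which will be used repeatedly. On complex $N\times N$ matrices we use the norm
\[
\rho(\bM)=\max\bigg\{\Big(\sum_a|M_{aa}|^2\Big)^{1/2},\ \Big(\sum_{a,b}|M_{ab}|^4\Big)^{1/4}\bigg\}\le\|\bM\|_F .
\]
The entrywise product is denoted by $\odot$. For an array $A$ indexed by $[N]^k$, the array $A^\circ$ is obtained by applying the projection $\bI-\one\one^\top/N$ in each of the $k$ indices.

\subsection{Opening: From minors to a polynomial}
For a matrix $\bM$ define
\[
P_{\bM}(\xi)=\det\big(\bI+\diag(\xi)\bM\big)=\sum_{S\subset[N]}\xi^S\det\bM_S .
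\]
Let $\bG$ be positive definite and $\bH=\bH_t(\bG)$, so that $\bG/t=(\bI+\bH)(\bI-\bH)^{-1}$. Let $\xi\in\{-1,1\}^N$ and $S=\{a:\xi_a=1\}$. The matrix $(\bI+\diag(\xi)\bH)(\bI-\bH)^{-1}$ agrees with $\bG/t$ in the rows from $S$ and with $\bI$ in the other rows. Therefore
\begin{equation}\label{eq:cayley}
P_{\bH}(\xi)=\det(\bI-\bH)\,t^{-|S|}\det\bG_S .
\end{equation}
This is the familiar passage from an $L$-ensemble to its correlation kernel $(\bI+\bH)/2$, see \cite{KT}. We call $P_{\bH}$ \emph{$(\vep,\eta)$-concentrated}, at level $w>0$, if it lies in $[w,we^\eta]$ with probability at least $1-\vep$ on $\Omega_N$. By \eqref{eq:cayley}, this holds for some $w$ if and only if $\bG$ is $(\vep,\eta)$-flat.

The coefficients of $P_{\bM}$ decay geometrically, at a rate that does not depend on $N$. The device of combining matrix scaling with van der Waerden's bound is taken from \cite{LSW}.

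\begin{lemma}\label{lem:coeff}
Every complex $k\times k$ matrix $\bA$ satisfies
\begin{equation}\label{eq:detper}
|\det\bA|^2\le e^k\per\big(|A_{ab}|^2\big).
\end{equation}
For a complex $N\times N$ matrix $\bM$ and $\bT=(|M_{ab}|^2)$ we have
\begin{equation}\label{eq:coeff}
\sum_{|S|=k}\per\bT_S\le\rho(\bM)^{2k},\qquad\sum_{|S|=k}|\det\bM_S|^2\le e^k\rho(\bM)^{2k}.
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $\bA$ has no zero entry. Both sides of \eqref{eq:detper} change by the same factor when a row or a column is rescaled. By Sinkhorn's theorem \cite{Sin} we may thus assume that $(|A_{ab}|^2)$ is doubly stochastic. Then $|\det\bA|\le1$ by Hadamard's inequality, while the permanent is at least $k!/k^k\ge e^{-k}$ by the theorem of Egorychev and Falikman \cite{Ego,Fal}.

Next, $\tr\bT\le\rho(\bM)^2$ and $\tr\bT^l\le\|\bT\|_F^l\le\rho(\bM)^{2l}$ for $l\ge2$. Summing over all $k$-tuples of indices, distinct or not, gives
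\[
\sum_{|S|=k}\per\bT_S\le\frac1{k!}\sum_{\sigma}\ \prod_{\text{cycles }\mathfrak c\text{ of }\sigma}\tr\bT^{|\mathfrak c|}\le\rho(\bM)^{2k},
\]
where $\sigma$ runs over the permutations of $[k]$. The last inequality of the lemma now follows from \eqref{eq:detper}.
\end{proof}

Since $12e<36$, the homogeneous part of $P_{\bM}$ of degree $k$ has $\|\cdot\|_*$-norm at most $(6\rho(\bM))^k$. In particular,
\begin{equation}\label{eq:bounded}
\|P_{\bM}\|_*\le2\qquad\text{whenever }\rho(\bM)\le1/10 .
\end{equation}

\subsection{Properties of $P_{\bH}$}
We need two consequences of concentration. The first improves a small value of $\rho(\bH)$ to a much smaller one. Its proof is postponed to Section \ref{sec:small}.

\begin{proposition}\label{prop:small}
There is an absolute constant $\theta\in(0,1/100)$ with the following property. Let $N\ge\theta^{-2}$ and $0\le\eta\le1$. Let $\bH$ be real symmetric with $\|\bH\|\le1$, $\tr\bH=0$ and $\rho(\bH)\le\theta$. If $P_{\bH}$ is $(\theta^4,\eta)$-concentrated at level $w$, then
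\[
w\asymp1,\qquad\|\bH\|_F^2\lesssim1+N\eta^{2/3},\qquad\rho(\bH)^4\lesssim\eta^{2/3}+1/N .
\]
\end{proposition}

The second shows that concentration keeps $\rho$ small under a perturbation of bounded rank.

\begin{proposition}\label{prop:rank}
Let $N\ge20$, $0<\delta\le1/20$, $\vep\le1/2$ and $\eta\le1$. Let $\bH=\bH_0+\bE$ with real symmetric summands, where $\rho(\bH_0)\le\delta$, $\|\bE\|\le2$ and $\bE$ has rank at most $5$. If $P_{\bH}$ is $(\vep,\eta)$-concentrated, then
\[
\rho(\bH)^4\lesssim\lambda:=\delta^2+\vep+\eta^2+1/N .
\]
\end{proposition}

\begin{proof}
Consider $\Phi(y,z)=P_{y\bH_0+z\bE}$ for complex $y,z$. As $\rho(\bE)\le\|\bE\|_F\le5$, \eqref{eq:bounded} gives $\|\Phi(y,z)\|_*\le2$ for $|y|\le1/(20\delta)$ and $|z|\le1/100$. Since $\Phi$ is a polynomial of degree at most $5$ in $z$, Cauchy's estimates yield $\|\Phi(y,1)\|_*\lesssim1$ for the same $y$. The Schwarz lemma in $y$ then shows that
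\begin{equation}\label{eq:close}
\|P_{\bH}-P_{\bE}\|_{L^2}\lesssim\|\Phi(1,1)-\Phi(0,1)\|_*\lesssim\delta .
\end{equation}

The polynomial $P_{\bE}$ has degree at most $5$. The spectral decomposition of $\bE$ and the Cauchy--Binet formula give
\begin{equation}\label{eq:ell1}
\sum_S|\det\bE_S|\le\prod_i\big(1+|\lambda_i(\bE)|\big)\le3^5 .
\end{equation}
So $P_{\bE}$ is bounded, and by \eqref{eq:close} the level $w$ of $P_{\bH}$ is bounded too. Splitting $\E(P_{\bE}-w)^2$ according to whether $P_{\bH}\in[w,we^\eta]$, we find $\Var P_{\bE}\lesssim\delta^2+\vep+\eta^2$.

On the slice, $|\E\xi^S|\lesssim1/N$ for $1\le|S|\le10$. With \eqref{eq:ell1} this gives $\Var P_{\bE}=\sum_{S\ne\emptyset}(\det\bE_S)^2+O(1/N)$. Keeping the sets of size one and two, we obtain
\[
\sum_aE_{aa}^2+\sum_{a<b}(E_{aa}E_{bb}-E_{ab}^2)^2\lesssim\lambda .
\]
Hence $\rho(\bE)^4\lesssim\lambda$, and the claim follows from $\rho(\bH)\le\delta+\rho(\bE)$.
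\end{proof}

\subsection{Middlegame: Proof of Theorem \ref{thm:inverse}(a)}\label{sec:middle}
Let $\bG$ be positive definite of order $2m$. For disjoint sets $Z,V\subset[2m]$ with $|V|=2k$ and $|Z|=m-k$, we call
\[
\bG'=\bG_V-\bG_{V,Z}\bG_Z^{-1}\bG_{Z,V}
\]
a \emph{reduction} of $\bG$ of order $2k$. Its principal minors are $\det\bG'_S=\det\bG_{Z\cup S}/\det\bG_Z$. Every reduction can be reached by successive reductions that lower the order by two, and every reduction of a $(0,\eta)$-flat matrix is $(0,\eta)$-flat. Moreover, an $(\vep,\eta)$-flat matrix has at least one $(\vep,\eta)$-flat reduction of order $2m-2$. This follows by averaging, since a uniform $m$-set can be generated by first choosing one index to be included and one to be excluded.

\begin{lemma}\label{lem:step}
There are absolute constants $\delta\in(0,\theta]$, $\vep_1\in(0,\theta^4]$, $\eta_1\in(0,1/2)$ and $m_1\ge\theta^{-2}$ such that the following holds. Let $\bG$ be positive definite, $(\vep_1,\eta_1)$-flat and of order $N>2m_1$. If some reduction $\bG'$ of order $N-2$ has $\rho(\bH(\bG'))\le\delta$, then $\rho(\bH(\bG))\le\delta$.
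\end{lemma}

\begin{proof}
Let $\bH(\bG')=\bH_{t'}(\bG')$. The matrices $\bG$ and $\bG'\oplus t'\bI_2$ differ in two rows, two columns and one further term of rank one. By the resolvent identity,
\[
\bE:=\bH_{t'}(\bG)-\bH_{t'}(\bG'\oplus t'\bI_2)=\bH_{t'}(\bG)-\bH(\bG')\oplus\mathbf 0
\]
has rank at most $5$. Also $\|\bE\|\le2$, and so $|\tr\bH_{t'}(\bG)|\le10$.

Each eigenvalue $h$ of $\bH_t(\bG)$ has derivative $-(1-h^2)/2$ with respect to $\log t$. By the Cauchy--Schwarz inequality, $\|\bH(\bG')\|_F\le\delta\sqrt N$. For $|\log(t/t')|\le1$ and large $N$ we therefore have
\[
\|\bH_t(\bG)\|_F\le\delta\sqrt N+5+\tfrac12\sqrt N\le\tfrac34\sqrt N ,
\]
so that the trace has derivative at most $-N/5$ in this range. It thus vanishes at some $t$ with $|\log(t/t')|\le50/N$, which gives $\|\bH(\bG)-\bH_{t'}(\bG)\|_F\le25/\sqrt N$. If $m_1$ is large in terms of $\delta$, we conclude that $\bH(\bG)=\bH_0+\bE$ with $\rho(\bH_0)\le2\delta$.

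By Proposition \ref{prop:rank} we can fix $\delta$ so that $\rho(\bH(\bG))\le\theta$ for all sufficiently small $\vep_1$, $\eta_1$ and $1/m_1$. Proposition \ref{prop:small} then gives $\rho(\bH(\bG))^4\lesssim\eta_1^{2/3}+1/m_1$. After decreasing $\eta_1$ and $1/m_1$ once more, this implies $\rho(\bH(\bG))\le\delta$.
\end{proof}

Lemma \ref{lem:base}, applied with $k=m_1$ and this $\delta$, provides constants $m_0$ and $\eta_2$. Put
\[
\eta_0=\tfrac12\min\{\eta_1,\eta_2\},\qquad\vep_0=\min\bigg\{\vep_1,\ \frac12\binom{2m_0}{m_0}^{-1}\bigg\}.
\]
Let $\bG$ be positive definite of order $2m\ge2m_0$ and $(\vep_0,\eta)$-flat, where for later use we allow $\eta\le2\eta_0$. Choose a chain of $(\vep_0,\eta)$-flat reductions, lowering the order by two at a time, down to order $2m_0$. By the choice of $\vep_0$ its last member is $(0,\eta)$-flat. By Lemma \ref{lem:base} the chain can be continued, through $(0,\eta)$-flat matrices, to a matrix $\bG'$ of order $2m_1$ with $\rho(\bH(\bG'))\le\delta$. Going back up the chain with Lemma \ref{lem:step}, we arrive at
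\begin{equation}\label{eq:apriori}
\rho(\bH(\bG))\le\delta\le\theta .
\end{equation}
Part (a) now follows from Proposition \ref{prop:small}.

\subsection{Endgame: Proof of Theorem \ref{thm:inverse}(b)}
It suffices to treat positive definite $\bG$ and $\eta\le2\eta_0$. Indeed, as $s\downarrow0$, the matrix $\bG+s\bI$ is $(\vep_0,\eta+o(1))$-flat at level $v$. Let $\bH=\bH(\bG)=\bH_t(\bG)$. By \eqref{eq:cayley}, \eqref{eq:apriori} and Proposition \ref{prop:small}, the level $w=\det(\bI-\bH)t^{-m}v$ satisfies $w\asymp1$.

Fix $a\ne b$, let $V=[N]\setminus\{a,b\}$, and identify the $(m-1)$-sets $Z\subset V$ with the balanced sign vectors $\xi$ on $V$. We claim that
\begin{equation}\label{eq:Q}
\frac{w^2}{v^2}(\det\bG_{Z+a,Z+b})^2=4Q_{ab}(\xi)^2,\qquad Q_{ab}(\xi):=\sum_{S\subset V}\xi^S\det\bH_{S+a,S+b},
\end{equation}
where the row $a$ and the column $b$ are listed last. Write $P_{\bH}=f_0+f_a\xi_a+f_b\xi_b+f_{ab}\xi_a\xi_b$, and let $P^{\pm\pm}$ be its values at $(\xi_a,\xi_b)=(\pm1,\pm1)$. The Desnanot--Jacobi identity
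\[
(\det\bG_{Z+a,Z+b})^2=\det\bG_{Z+a}\det\bG_{Z+b}-\det\bG_Z\det\bG_{Z+a+b}
\]
and \eqref{eq:cayley} show that the left-hand side of \eqref{eq:Q} equals
\[
P^{+-}P^{-+}-P^{--}P^{++}=4(f_af_b-f_0f_{ab}).
\]
Let $\bM$ be obtained from $\bH$ by adding $\xi_i$ to the $i$th diagonal entry for each $i\in V$. Up to the common sign $\xi^V$, the quantities $f_0,f_a,f_b,f_{ab}$ and $Q_{ab}$ are the determinants of $\bM_V,\bM_{V+a},\bM_{V+b},\bM$ and $\bM_{V+a,V+b}$. The same identity, applied to $\bM$, proves \eqref{eq:Q}.

Let $\bT=\bH\odot\bH$. A bijection from $S+a$ to $S+b$ consists of a path from $a$ to $b$ through $l\ge0$ elements of $S$, together with a permutation of the other elements. Lemma \ref{lem:coeff} therefore gives
\[
\sum_{a\ne b}\ \sum_{|S|=k,\ a,b\notin S}(\det\bH_{S+a,S+b})^2\le e^{k+1}\sum_{l=0}^k\big(\one^\top\bT^{l+1}\one\big)\,\theta^{2(k-l)} .
\]
We have $\|\bT\|\le\theta^2$, and the row sums of $\bT$ are at most one, so $|\bT\one|^2\le\one^\top\bT\one=\|\bH\|_F^2$. Hence $\one^\top\bT^{l+1}\one\le\theta^{2l-2}\|\bH\|_F^2$ for all $l\ge0$, and
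\[
\sum_{a\ne b}\|Q_{ab}\|_*^2\le\|\bH\|_F^2\sum_{k\ge0}(k+1)12^ke^{k+1}\theta^{2k-2}\lesssim\|\bH\|_F^2 .
\]
Given $a,b\notin Z$, the random set $Z$ in the theorem corresponds to a uniform point of $\Omega_{N-2}$. Thus (b) follows from \eqref{eq:Q}, Lemma \ref{lem:upper} and (a). \qed

\subsection{Proof of Proposition \ref{prop:small}}\label{sec:small}
The constant $\theta$ is fixed in Step 4. Until then it is assumed to be small, and implied constants do not depend on it. Since $\|P_{\bH}-1\|_{L^2}\lesssim\theta$, we have $w\asymp1$.

Write $\bH=\diag(\bh)+\bB$, where $\bB$ has zero diagonal, so that $|\bh|\le\theta$ and $\|\bB\|\le2$. In this proof $\bT=\bB\odot\bB$ and $\bs=\bT\one$, and we put
\[
\kappa=\frac1N\sum_as_a,\quad\nu^2=\frac1N\sum_as_a^2,\quad\bq=\frac{\bs-\kappa\one}{\sqrt N},\quad\tau=\rho(\bB),\quad\beta^2=\tr\bT^3 .
\]
Then $\kappa\le\nu\le\|\bT\|_F=\tau^2\le\theta^2$ and $|\bq|^2=\nu^2-\kappa^2$. From $\|\bH\|\le1$ we get $s_a\le1$, and so $s_a+s_b\le1+s_as_b$. Multiplying by $T_{ab}$ and summing yields $2\nu^2\le\kappa+\theta^2\nu^2$. Thus
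\begin{equation}\label{eq:nu}
|\bq|^2\le\nu^2\le\tfrac23\kappa .
\end{equation}
Decomposing $\bT$ into blocks with respect to the line $\R\one$ and its orthogonal complement gives
\begin{align}
T_{ab}&=(s_a+s_b-\kappa)/N+T^\circ_{ab},\label{eq:Tab}\\
\tau^4&=\kappa^2+2|\bq|^2+\|\bT^\circ\|_F^2,\label{eq:tau}\\
\beta^2&=\kappa^3+3\kappa|\bq|^2+3\bq^\top\bT^\circ\bq+\tr(\bT^\circ)^3 .\label{eq:beta}
\end{align}
In particular,
\begin{equation}\label{eq:crude}
\tau^2\lesssim\nu+\|\bT^\circ\|_F,\qquad\tau^4+\beta\lesssim\kappa+\|\bT^\circ\|_F .
\end{equation}

\smallskip\noindent\emph{Step 1: The odd and the even part.}
Let $R(\bM)$ be the part of $P_{\bM}$ of degree at least two. If $\bh\neq0$, then $\|R(\bB+z\diag(\bh))\|_*\lesssim\theta^2$ for complex $z$ with $|z|\le\theta/|\bh|$. The Schwarz lemma gives $\|R(\bH)-R(\bB)\|_*\lesssim\theta|\bh|$. Consequently,
\[
P_{\bH}=1+g_1+\sum_{k\ge2}g_k+r,\qquad g_1=\langle\bh,\xi\rangle,\qquad\|r\|_*\lesssim\theta|\bh|,
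\]
where $g_k$, $k\ge2$, are the homogeneous parts of $P_{\bB}$ and satisfy $\|g_k\|_*\le(6\tau)^k$. The coefficients of $g_3$ are the numbers $2F(a,b,c)$, where
\[
F(a,b,c)=B_{ab}B_{bc}B_{ca},\qquad\|F\|_F=\beta .
\]
On the slice we have $g_2=-\frac12\xi^\top\bT\xi=-\frac12\xi^\top\bT^\circ\xi$. So $g_2$ is within $O(\|\bT^\circ\|_F)$ of a constant in $L^4$.

Let $f$ be the odd or the even part of $P_{\bH}$. As $\Omega_N=-\Omega_N$, the function $f$ stays in an interval of length $O(\eta)$ outside an event of probability at most $2\theta^4$. Comparing $f$ with an independent copy and using H\"older's inequality, we get for every constant $y$
\begin{equation}\label{eq:transfer}
\sd(f)\lesssim\eta+\theta\|f-y\|_{L^4}.
\end{equation}
For the odd part this gives $\sd(g_1+g_3)\lesssim\eta+\theta(|\bh|+\beta)+\tau^5$. Since $\tr\bH=0$, we have $\Var g_1=\frac N{N-1}|\bh|^2$, while $\sd(g_3)\lesssim\beta$. Absorbing the term $\theta|\bh|$, we obtain
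\begin{equation}\label{eq:odd}
|\bh|\lesssim\eta+\beta+\tau^5,\qquad\sd(g_1+g_3)\lesssim\eta+\theta\beta+\tau^5 .
\end{equation}
For the even part, \eqref{eq:transfer}, \eqref{eq:odd} and \eqref{eq:crude} give
\begin{equation}\label{eq:even}
\sd(g_2+g_4)\lesssim\eta+\theta\big(\|\bT^\circ\|_F+\tau^4+|\bh|\big)\lesssim\eta+\theta\big(\|\bT^\circ\|_F+\kappa\big).
\end{equation}

\smallskip\noindent\emph{Step 2: The shape of $\bT$.}
The determinant of the matrix formed from the rows and columns $a,b,i,j$ of $\bB$ is
\begin{multline*}
T_{ab}T_{ij}+T_{ai}T_{bj}+T_{aj}T_{bi}\\
-2\big(B_{ab}B_{bi}B_{ij}B_{ja}+B_{ab}B_{bj}B_{ji}B_{ia}+B_{ai}B_{ib}B_{bj}B_{ja}\big).
\end{multline*}
This expression vanishes when two indices agree, so it may be summed over all $i,j$. The matrix that Lemma \ref{lem:lower}(b) associates with $g_2+g_4$ is therefore
\[
\bA=-\Big(1+\frac\kappa2\Big)\bT-\frac{\bs\bs^\top}N+\frac{2\bB\odot\bB^3+\bB^2\odot\bB^2}N .
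\]
As $\|\bB\|\le2$, the last term has Frobenius norm $O(\|\bB\|_F/N)=O(\sqrt{\kappa/N})$. Also $(\bs\bs^\top/N)^\circ=\bq\bq^\top$. By Lemma \ref{lem:lower}(b) and \eqref{eq:even},
\[
\big\|(1+\kappa/2)\bT^\circ+\bq\bq^\top\big\|_F\lesssim\eta+\theta\big(\|\bT^\circ\|_F+\kappa\big)+N^{-1/2}\big(\tau^2+\sqrt\kappa\big).
\]
Put $\bW=\bT^\circ+\bq\bq^\top$. We use \eqref{eq:crude} together with $\nu\le\sqrt\kappa$, $\kappa\le\theta$, $N^{-1/2}\le\theta$ and $\|\bT^\circ\|_F\le\|\bW\|_F+\kappa$. After absorbing $\theta\|\bW\|_F$ we arrive at
\begin{equation}\label{eq:W}
\|\bW\|_F\lesssim\eta+\theta\kappa+\sqrt{\kappa/N}.
\end{equation}

\smallskip\noindent\emph{Step 3: Triangles.}
We show that for small $\theta$ the inequalities
\begin{equation}\label{eq:contra}
\eta\le\theta\kappa^{3/2}\qquad\text{and}\qquad N\kappa\ge\theta^{-2}
\end{equation}
cannot both hold. Suppose they do. Then $\|\bW\|_F\lesssim\theta\kappa$, and \eqref{eq:crude} gives $\tau^2\lesssim\nu$. Furthermore $|\tr(\bT^\circ)^3|\lesssim|\bq|^6+\theta^3\kappa^3\lesssim\theta\kappa\nu^2$, so \eqref{eq:beta} becomes
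\[
\beta^2=\kappa^3+3|\bq|^2\big(\kappa-|\bq|^2\big)+O(\theta\kappa\nu^2).
\]
By \eqref{eq:nu}, the main term lies between $\kappa\nu^2$ and $3\kappa\nu^2$. Hence $\beta^2\asymp\kappa\nu^2>0$. It follows that $\eta\lesssim\theta\beta$ and $\tau^5\lesssim\theta\nu^2\lesssim\theta\beta$. Now \eqref{eq:odd} and Lemma \ref{lem:lower}(a) show that
\begin{equation}\label{eq:Fsmall}
\|F^\circ\|_F\lesssim\theta\beta .
\end{equation}

On the other hand, centering removes only a small part of $F$. Since $\sum_cF(a,b,c)=B_{ab}(\bB^2)_{ab}$, we have
\[
\|F\|_F^2-\|F^\circ\|_F^2\le\frac3N\sum_{a,b}T_{ab}\,\big((\bB^2)_{ab}\big)^2 .
\]
By \eqref{eq:Tab} and the definition of $\bW$, we have $T_{ab}\le2(s_a+s_b)/N+W_{ab}$. Moreover,
\[
\sum_b\big((\bB^2)_{ab}\big)^2=(\bB^4)_{aa}\le4s_a,\qquad\big((\bB^2)_{ab}\big)^2\le s_as_b,
\]
and the second bound implies $\|\bB^2\odot\bB^2\|_F\le N\nu^2$. Therefore
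\[
\beta^2-\|F^\circ\|_F^2\lesssim\frac{\nu^2}N+\|\bW\|_F\,\nu^2\lesssim\theta\kappa\nu^2\lesssim\theta\beta^2 .
\]
For small $\theta$ this contradicts \eqref{eq:Fsmall}.

\smallskip\noindent\emph{Step 4: Conclusion.}
Fix such a $\theta$ and let $\lambda=\eta^{2/3}+1/N\le2$. The failure of \eqref{eq:contra} implies $\kappa\lesssim\lambda$. Then \eqref{eq:W}, \eqref{eq:crude} and \eqref{eq:odd} show in turn that $\|\bT^\circ\|_F$, $\tau^4+\beta$ and $|\bh|$ are $O(\lambda)$. Thus $\rho(\bH)^4\le|\bh|^4+\tau^4\lesssim\lambda$ and $\|\bH\|_F^2=|\bh|^2+N\kappa\lesssim N\lambda$. \qed

\section{Proofs of Theorems \ref{thm:lower}, \ref{thm:example} and \ref{thm:var}}\label{sec:random}

\subsection{Proof of Theorem \ref{thm:lower}}
Take $c_0\le\min\{\vep_0/10,\eta_0/2\}$ and $C_0^2\ge m_0$. Then $p\ge m_0$, because $p\ge C_0\sqrt p$. If the conclusion fails, there is $v>0$ with
\[
\P\big(v\le\det(\X\X^\top)\le ve^\eta\big)\ge1-c_0,\qquad\eta=2c_0(p/n)^{3/2}.
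\]
Extend the sample to $\bx_1,\ldots,\bx_{2p}$ and let $\bG$ be its Gram matrix. By Markov's inequality, the event $\mathcal E$ that $\bG$ is $(\vep_0,\eta)$-flat at level $v$ has probability at least $9/10$. Put $Z=[p-1]$ and
\[
Y=v^{-2}\sum_{a,b\notin Z,\ a\ne b}(\det\bG_{Z+a,Z+b})^2 .
\]
The event $\mathcal E$ is invariant under permutations of the sample. Exchangeability and Theorem \ref{thm:inverse}(b) thus give
\begin{equation}\label{eq:Yupper}
\E[Y;\mathcal E]\lesssim1+p\eta^{2/3}\lesssim1+c_0^{2/3}p^2/n .
\end{equation}

For a lower bound on $Y$ we condition on $\bx_1,\ldots,\bx_{p-1}$ and let $\pi$ be the projection onto the orthogonal complement of their span. For $a\notin Z$ set $\by_a=(\det\bG_Z/v)^{1/2}\pi\bx_a$ if $\det\bG_{Z+a}\in[v,ve^\eta]$, and $\by_a=0$ otherwise. These $p+1$ vectors are conditionally i.i.d., they satisfy $|\by_a|^2\in\{0\}\cup[1,2]$, and
\[
Y\ge Y':=\sum_{a\ne b}\langle\by_a,\by_b\rangle^2 .
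\]
With probability at least $1-2c_0\ge9/10$, the conditional probability of $\by_a\ne0$ is at least $1/2$. Assume this, and let $\bS$ be the conditional mean of $\by_a\by_a^\top$. Then
\[
\omega:=\tr\bS^2\ge(\tr\bS)^2/n\ge1/(4n).
\]
The conditional mean of $Y'$ is $p(p+1)\omega$. Since $\by_a^\top\bS\by_a\le2\sqrt\omega$ and $\langle\by_a,\by_b\rangle^2\le4$, its conditional variance is at most a constant times
\[
p^3\,\E(\by_a^\top\bS\by_a)^2+p^2\,\E\langle\by_a,\by_b\rangle^4\lesssim(p^2\omega)^{3/2}+p^2\omega .
\]
As $p^2\omega\ge C_0^2/4$, Chebyshev's inequality shows for large $C_0$ that $Y'\ge p^2/(8n)$ with conditional probability at least $9/10$.

Hence $\mathcal E\cap\{Y\ge p^2/(8n)\}$ has probability at least $7/10$, and \eqref{eq:Yupper} yields $p^2/n\lesssim1+c_0^{2/3}p^2/n$. Since $p^2/n\ge C_0^2$, this is false when $c_0$ is small and $C_0$ is large. \qed

\subsection{Proof of Theorem \ref{thm:example}}
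Let $\bx$ be uniform on $\mathcal V_n$, a set of $d^2/2$ unit vectors in $\R^d$. Then $\E\bx\bx^\top=\bI_d/d$. The Gram matrix of the family $(\by\by^\top-\bI_d/d)_{\by\in\mathcal V_n}$ has entries $\langle\by,\by'\rangle^2-1/d$. It is block diagonal with blocks $\bI_d-\one\one^\top/d$, and so it has norm one. Therefore
\begin{equation}\label{eq:design}
\Var(\bx^\top\bM\bx)\le2d^{-2}\|\bM\|_F^2\qquad\text{for all }\bM\in\R^{d\times d}.
\end{equation}

Put $\gamma=p/d\le1/2$. Let $\bP_j$ be the projection onto the span of $\bx_1,\ldots,\bx_j$, and let $\bS_j=\sum_{i\le j}\bx_i\bx_i^\top$. As in \cite{GHT}, we use the method of perpendiculars:
\[
\det(\X\X^\top)=\prod_{j=1}^{p-1}\Big(1-\frac{\tr\bP_j}d-\zeta_j\Big),\qquad\zeta_j=\bx_{j+1}^\top\bP_j\bx_{j+1}-\frac{\tr\bP_j}d .
\]
We split $\zeta_j=\zeta_j'+\zeta_j''$ with
\[
\zeta_j'=\bx_{j+1}^\top(\bP_j-\bS_j)\bx_{j+1}-\frac{\tr(\bP_j-\bS_j)}d,\qquad\zeta_j''=\sum_{i\le j}\Big(\langle\bx_i,\bx_{j+1}\rangle^2-\frac1d\Big).
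\]

The $\zeta_j'$ are martingale differences. The nonzero eigenvalues of $\bS_j$ are those of the Gram matrix $\bG_j$ of $\bx_1,\ldots,\bx_j$. Hence $\E\|\bP_j-\bS_j\|_F^2\le\E\|\bG_j-\bI\|_F^2\le p^2/d$, and \eqref{eq:design} gives $\sum_j\E(\zeta_j')^2\le2\gamma^3$.

The event $\mathcal D$ that $\bx_1,\ldots,\bx_p$ are distinct has probability at least $1-\gamma^2$. On $\mathcal D$ we have $\sum_j|\zeta_j''|=L/d$, where $L$ counts the pairs of sample vectors that come from the same basis. This is a sum of $\binom p2$ pairwise independent indicators with mean $2/d$, so $\E(L/d)^2\le p^2/d^3+\gamma^4\le2\gamma^3$.

Let $Y_1=\sum_j\zeta_j/(1-j/d)$ and $Y_2=\sum_j\zeta_j^2$. We have shown that $\E[Y_1^2+Y_2;\mathcal D]\lesssim\gamma^3$. By Markov's inequality, outside an event of probability $O(s^{-2}+\gamma^2)$,
\[
|Y_1|\le s\gamma^{3/2}\qquad\text{and}\qquad Y_2\le\min\{s\gamma^{3/2},1/16\}.
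\]
In that case all factors in the product are at least $1/4$, so $\tr\bP_j=j$ for every $j$. Taylor's theorem gives
\[
\Big|\log\det(\X\X^\top)-\sum_{j=1}^{p-1}\log(1-j/d)\Big|\le|Y_1|+O(Y_2)\lesssim s\gamma^{3/2}.
\]
Since $\gamma\le4p/n$, the theorem follows after rescaling $s$. \qed

\subsection{Proof of Theorem \ref{thm:var}}
The spherical case was treated in Remark \ref{rem:main}(1). Let $D=\log\det(\X\X^\top)$ and let $\mu$ be the law of $\bx_1$. We must show that $\Var D\ge(1-o(1))p^2/n^2$, and we may pass to a subsequence on which $\Var D\le p^2/n^2$. Extend the sample to $2p$ vectors with Gram matrix $\bG$, and let $d_j$ be the distance from $\bx_{2p}$ to the span of $\bx_1,\ldots,\bx_j$. Fix $\delta\in(0,1)$ and put $j_0=\lfloor\delta p\rfloor$.

\smallskip\noindent\emph{Step 1: $d_{j_0}/d_{p-1}\to1$ in probability.}
By the inequalities of Chebyshev and Markov, $\bG$ is $(\vep_0,\sqrt{p/n})$-flat with probability tending to one. Almost surely its principal minors of order at most $p$ are positive. It suffices to prove the claim for such deterministic matrices $\bG$, with the vectors in uniformly random order. Adding a sufficiently small multiple of $\bI$, we may assume that $\bG$ is positive definite.

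By Theorem \ref{thm:inverse}(a) there is $t$ such that all but $o(p)$ eigenvalues of $\bG/t$ are $1+o(1)$. This property is preserved under inversion and, by interlacing, under passing to principal submatrices. A positive definite matrix with this property dominates $1-o(1)$ times a projection of corank $o(p)$. So all but $o(p)$ of its diagonal entries are at least $1-o(1)$.

We apply this to $t\bG_S^{-1}$ with $S=[j_0]\cup\{2p\}$, and to the Schur complement of $\bG_{[p-1]}/t$ in $\bG/t$. Their diagonal entries at the index $2p$ are $t/d_{j_0}^2$ and $d_{p-1}^2/t$. Because the order is random, both are at least $1-o(1)$ with probability tending to one. As $d_{p-1}\le d_{j_0}$, the claim follows.

\smallskip\noindent\emph{Step 2: A dimension count.}
Let $j_0\le j\le p-2$. Given $\bx_1,\ldots,\bx_j$, let $K_j(\bx,\by)$ be the kernel obtained by centering
\[
-\E[D\mid\bx_1,\ldots,\bx_j,\ \bx_{j+1}=\bx,\ \bx_{j+2}=\by]
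\]
in both $\bx$ and $\by$ with respect to $\mu$. For $j+2\le l\le p$, the variable $-K_j(\bx_{j+1},\bx_l)$ is the sum of those terms in the Hoeffding decomposition of $D$ whose two largest indices are $j+1$ and $l$. By orthogonality,
\begin{equation}\label{eq:hoeffding}
\Var D\ge\sum_{j=j_0}^{p-2}(p-j-1)\,\E\|K_j\|_{L^2(\mu\otimes\mu)}^2 .
\end{equation}

Let $\pi$ be the projection onto the orthogonal complement of $\bx_1,\ldots,\bx_j$ and of $p-2-j$ further independent sample vectors. Let $\phi_\pi(\bx)$ be the projection matrix of the line through $\pi\bx$. Define $\phi(\bx)$ in the same way, but using only $\bx_1,\ldots,\bx_j$. As a function of the two remaining vectors, $D$ is a constant plus
\[
\log|\pi\bx\wedge\pi\by|^2=\log|\pi\bx|^2+\log|\pi\by|^2-\sum_{k\ge1}\frac1k\langle\phi_\pi(\bx),\phi_\pi(\by)\rangle^k .
\]
For almost every $\pi$, the left-hand side is square integrable. So is $\log|\pi\bx|$, because $|\pi\bx|$ is comparable to $|\pi\bx\wedge\pi\by_1|+|\pi\bx\wedge\pi\by_2|$ for two fixed typical points $\by_1,\by_2$. Centering removes the first two terms, and every term of the series is a positive semidefinite kernel. As an operator on $L^2(\mu)$, the kernel $K_j$ therefore dominates the average over $\pi$ of the centered kernel $\langle\phi_\pi(\bx),\phi_\pi(\by)\rangle$.

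We now argue as in the proof of Welch's bound \cite{Wel}. Let $\Lambda$ be the orthogonal projection of $L^2(\mu)$ onto the span of the centered entries of $\phi$. Its rank is at most $n(n+1)/2$. Apply $\Lambda$ entrywise, and write $\|\phi\|_\mu^2=\int\|\phi\|_F^2\,d\mu$. Then $\E\tr(\Lambda K_j)\ge\E\|\Lambda\phi_\pi\|_\mu^2$. By Step 1 and the monotonicity of $d_j$, uniformly in $j$,
\[
\E\|\Lambda\phi\|_\mu^2=\E\frac{d_{j+1}^2}{d_j^2}\to1,\qquad\E\|\phi_\pi-\phi\|_\mu^2=2\,\E\Big(1-\frac{d_{p-2}^2}{d_j^2}\Big)\to0 .
\]
Thus $\E\tr(\Lambda K_j)\ge1-o(1)$, and the Cauchy--Schwarz inequality gives
\[
\E\|K_j\|_{L^2(\mu\otimes\mu)}^2\ge\frac{(\E\tr(\Lambda K_j))^2}{n(n+1)/2}\ge\frac{2-o(1)}{n^2}.
\]
By \eqref{eq:hoeffding}, $\Var D\ge((1-\delta)^2-o(1))p^2/n^2$. It remains to let $\delta\downarrow0$. \qed

\appendix

\section{The start of the induction}

Reductions were defined in Section \ref{sec:middle}.

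\begin{lemma}\label{lem:base}
For every $k\ge1$ and $\delta>0$ there are $m_0>k$ and $\eta_2>0$ such that every positive definite $(0,\eta_2)$-flat matrix of order $2m_0$ has a reduction $\bG'$ of order $2k$ with $\rho(\bH(\bG'))\le\delta$.
\end{lemma}

\begin{proof}
It is enough to consider a sequence of positive definite $(0,\eta)$-flat matrices $\bG$ of order $2m$, with $m\to\infty$ and $\eta\to0$, and to find reductions of order $2k$ with $\bH(\bG')\to0$.

\smallskip\noindent\emph{Step 1: Vectors spanning equal areas.}
Let $L\to\infty$, and let $\by_1,\ldots,\by_L$ satisfy $1\le|\by_a\wedge\by_b|^2\le e^\eta$ for all $a\ne b$. Let $r_{ab}$ be the cosine of the angle between $\by_a$ and $\by_b$, and put
\[
r_{ab|c}=\frac{r_{ab}-r_{ac}r_{bc}}{\sqrt{(1-r_{ac}^2)(1-r_{bc}^2)}}\in[-1,1].
\]
We claim that for uniformly chosen distinct $a,b,c$,
\begin{equation}\label{eq:triple}
\E\big[r_{ab|c}\,r_{bc|a}\,r_{ca|b}\big]\ge-o(1).
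\end{equation}
In proving this we may discard $o(L)$ vectors and pass to subsequences.

Let $\bP_a$ be the projection onto the line through $\by_a$, and let $\omega_a=|\by_a|^{-2}$. For $a\ne b$,
\[
\tfrac12\|\bP_a-\bP_b\|_F^2=1-r_{ab}^2=(1+O(\eta))\,\omega_a\omega_b .
\]
If $\omega_a$ is maximal, the triangle inequality for $\bP_a,\bP_b,\bP_c$ gives $\omega_b\le4e^\eta\omega_c$ for all $b,c\ne a$. Discard this index $a$, so that all remaining $\omega$'s are comparable. With $l=\lfloor\sqrt L\rfloor$, let $z_a=1/l$ at the $l$ largest of them, $z_a=-1/l$ at the $l$ smallest, and $z_a=0$ elsewhere. Since
\[
\sum_{a,b}z_az_b(1-r_{ab}^2)=-\Big\|\sum_az_a\bP_a\Big\|_F^2\le0,
\]
we get $(\sum_az_a\omega_a)^2\lesssim(\eta+1/l)\max_a\omega_a^2$. After discarding these $2l$ indices, all $\omega_a$ agree up to a factor $1+o(1)$. Let $L$ again denote the number of remaining vectors. For some $\alpha=\alpha_L\in[0,1)$ we now have
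\begin{equation}\label{eq:equi}
1-r_{ab}^2=(1+o(1))(1-\alpha^2)\qquad\text{uniformly in }a\ne b .
\end{equation}
If $\alpha\to0$, then \eqref{eq:triple} is immediate. So assume that $\alpha$ is bounded away from zero.

The Gram matrix $(r_{ab}^2)$ of the $\bP_a$ differs from $\alpha^2\one\one^\top$ by a matrix of norm $o(L)$. For a uniform index $a$, this implies $\Var\langle\bP_a,\bM\rangle=o(1)$ uniformly in $\|\bM\|_F\le1$. The choice $\bM=\by_b\by_c^\top/(|\by_b||\by_c|)$ gives
\[
\E_a[r_{ab}^2r_{ac}^2]\le(\E_a[r_{ab}r_{ac}])^2+o(1).
\]
Averaging over $b,c$ yields $\alpha^4\le\tr\bR^4+o(1)$ for the positive semidefinite matrix $\bR=(r_{ab}/L)$. As $\|\bR\|\le\|\bR\|_F=\alpha+o(1)$, it follows that $\tr\bR^3\ge\alpha^3-o(1)$. Now $\tr\bR^3$ is the average of the products $r_{ab}r_{bc}r_{ca}$, which have modulus $\alpha^3+o(1)$ for distinct indices. Hence all but a proportion $o(1)$ of these products are positive.

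For a triple with positive product we can change the signs of the vectors so that all three cosines are positive. This does not affect the product in \eqref{eq:triple}. By \eqref{eq:equi} the cosines are then $\alpha+o(1-\alpha^2)$, so each of the three factors equals $\alpha/(1+\alpha)+o(1)$. This proves \eqref{eq:triple}.

\smallskip\noindent\emph{Step 2: The inverse Gram matrix.}
Realize $\bG$ as the Gram matrix of $2m$ vectors. Let $S$ be a uniform $(m+1)$-set, and let $\bK$ be the matrix $\bG_S^{-1}$ rescaled to have unit diagonal. Then $-K_{ab}$ is the cosine between the vectors $a$ and $b$ after projecting out the other $m-1$ vectors of $S$.

Choose distinct $a,b,c\in S$ uniformly and condition on $S\setminus\{a,b,c\}$. After projecting out these $m-2$ vectors and applying a common scaling, the remaining $m+2$ vectors satisfy the hypothesis of Step 1, and $K_{ab}=-r_{ab|c}$. Step 1 holds for every sequence of configurations and hence uniformly. Therefore $\E[K_{ab}K_{bc}K_{ca}]\le o(1)$, that is, $\E\tr\bK^3=o(m^3)$. Since $\bK$ is positive definite, $(\tr\bK^2)^2\le(m+1)\tr\bK^3$, and so $K_{ab}\to0$ in probability. In addition, the diagonal entries $\det\bG_{S\setminus\{a\}}/\det\bG_S$ of $\bG_S^{-1}$ agree up to a factor $e^\eta$.

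Finally, let $\bG'$ be the reduction of order $2k$ given by a uniformly random pair $(Z,V)$. For a $(k+1)$-set $V'\subset V$, the inverse of $\bG'_{V'}$ is the $V'$-block of $\bG_{Z\cup V'}^{-1}$. There are only boundedly many such sets $V'$. With probability tending to one, each $\bG'_{V'}$ is thus a scalar multiple of $\bI+o(1)$. Every pair of indices lies in some $V'$, so the same is true of $\bG'$. This implies $\bH(\bG')\to0$.
\end{proof}

\section{Polynomials on the slice}

A general comparison of polynomials on the slice and on the cube is developed in \cite{FM}. We need only the two elementary estimates below. The second uses the representation of the slice by a random pairing, as for instance in \cite{KST}.

\begin{lemma}\label{lem:upper}
Every real multilinear polynomial $f$ satisfies $\|f\|_{L^4}\lesssim\|f\|_*$ on $\Omega_N$.
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $\Omega_N$, let $\omega_a$ be independent signs with mean $1/2$, and put $\zeta_a=\xi_a\omega_a$. Then $f(\xi)=\E[g(\zeta)\mid\xi]$, where $\hat g(S)=2^{|S|}\hat f(S)$. For each $z\in\{-1,1\}^N$,
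\[
\P(\zeta=z)=|\Omega_N|^{-1}\,\P\Big(\sum_az_a\omega_a=0\Big)\lesssim2^{-N}.
\]
Here we used that $|\Omega_N|\gtrsim2^N/\sqrt N$, that at least $N/2$ of the $z_a$ agree, and that the corresponding binomial distribution has atoms of size $O(N^{-1/2})$. Hence $\|f\|_{L^4}$ is at most a constant times the $L^4$-norm of $g$ on the cube. By Bonami's inequality \cite[Chapter 9]{OD}, the square of that norm is at most $\sum_S3^{|S|}\hat g(S)^2=\|f\|_*^2$.
\end{proof}

For a real multilinear polynomial $f$, let $f_k$ be the array with $f_k(a_1,\ldots,a_k)=\hat f(\{a_1,\ldots,a_k\})$ for distinct indices, and with value zero otherwise.

\begin{lemma}\label{lem:lower}
Let $N=2m\ge20$.
\begin{enumerate}
\item[(a)] If $f$ has degree at most $3$, then $\|f_3^\circ\|_F\lesssim\sd(f)+N^{-1/2}\|f_3\|_F$.
\item[(b)] If $f$ has only terms of degree $2$ and $4$, and $A_{ab}=f_2(a,b)-\frac1{2N}\sum_{i,j}f_4(a,b,i,j)$, then
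\[
\|\bA^\circ\|_F\lesssim\sd(f)+N^{-1/2}\big(\|f_2\|_F+\|f_4\|_F\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_1^+,a_1^-,\ldots,a_m^+,a_m^-$ be a uniformly random ordering of $[N]$, and let $\zeta_1,\ldots,\zeta_m$ be independent uniform signs. Setting $\xi_{a_l^\pm}=\pm\zeta_l$ gives a uniform point of $\Omega_N$. Let $\Gamma_k$ be the coefficient of $\zeta_1\cdots\zeta_k$ in $f(\xi)$. Bessel's inequality, applied conditionally on the ordering, and symmetry give
\begin{equation}\label{eq:bessel}
\Var f\ge\binom mk\,\E\Gamma_k^2 .
\end{equation}

For $k\le3$ and an array $A$ on $[N]^k$ that vanishes whenever two indices agree, put
\[
\partial A=\sum_{\sigma\in\{\pm\}^k}\sigma_1\cdots\sigma_k\,A(a_1^{\sigma_1},\ldots,a_k^{\sigma_k}).
\]
If the $2k$ indices were independent and uniform, $\partial A$ would have second moment $2^kN^{-k}\|A^\circ\|_F^2$. Tuples with a repeated index contribute $O(N^{-k-1}\|A\|_F^2)$ to this moment. Indeed, a summand is nonzero only if its own indices are distinct, and given these, a repetition has probability $O(1/N)$. For the random ordering we conclude that
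\begin{equation}\label{eq:partial}
\|A^\circ\|_F^2\lesssim N^k\,\E(\partial A)^2+N^{-1}\|A\|_F^2 .
\end{equation}
In case (a) we have $\Gamma_3=\partial f_3$, and the claim follows.

In case (b), $\Gamma_2$ is obtained by applying $\partial$ to $f_2(\cdot,\cdot)-\sum_{l\ge3}f_4(\cdot,\cdot,a_l^+,a_l^-)$. Taking the conditional expectation given the first two pairs replaces the sum over $l$ by
\[
\frac1{2(N-5)}\sum_{i,j\notin\{a_1^\pm,a_2^\pm\}}f_4(\cdot,\cdot,i,j).
\]
We restore the $O(N)$ omitted terms and replace $N-5$ by $N$. By the Cauchy--Schwarz inequality, each of these two changes has mean square $O(N^{-4}\|f_4\|_F^2)$. Jensen's inequality therefore gives $\E(\partial\bA)^2\lesssim\E\Gamma_2^2+N^{-4}\|f_4\|_F^2$. Since $\|\bA\|_F\le\|f_2\|_F+\|f_4\|_F$, the claim follows from \eqref{eq:bessel} and \eqref{eq:partial}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGK} D. Alonso-Guti\'errez, F. Besau, J. Grote, Z. Kabluchko, M. Reitzner, C. Th\"ale, B.-H. Vritsiou and E. Werner. Asymptotic normality for random simplices and convex bodies in high dimensions. \emph{Proc. Amer. Math. Soc.} 149 (2021), 355--367.

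\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.} 75 (1997), 436--480.

\bibitem{CS} P. J. Cameron and J. J. Seidel. Quadratic forms over $GF(2)$. \emph{Indag. Math.} 35 (1973), 1--8.

\bibitem{Cha} S. Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47 (2019), 2140--2171.

\bibitem{Ego} G. P. Egorychev. The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42 (1981), 299--305.

\bibitem{Fal} D. I. Falikman. Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. \emph{Mat. Zametki} 29 (1981), 931--938.

\bibitem{FM} Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} 175 (2019), 721--782.

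\bibitem{GKT} J. Grote, Z. Kabluchko and C. Th\"ale. Limit theorems for random simplices in high dimensions. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 16 (2019), 141--177.

\bibitem{GHT} A. Gusakova, J. Heiny and C. Th\"ale. The volume of random simplices from elliptical distributions in high dimension. \emph{Stochastic Process. Appl.} 164 (2023), 357--382.

\bibitem{HJP} J. Heiny, S. Johnston and J. Prochno. Thin-shell theory for rotationally invariant random simplices. \emph{Electron. J. Probab.} 27 (2022), 1--41.

\bibitem{KT} A. Kulesza and B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} 5 (2012), 123--286.

\bibitem{KS} M. Kwan and L. Sauermann. An algebraic inverse theorem for the quadratic Littlewood--Offord problem, and an application to Ramsey graphs. arXiv:1909.02089.

\bibitem{KST} M. Kwan, B. Sudakov and T. Tran. Anticoncentration for subgraph statistics. \emph{J. London Math. Soc.} 99 (2019), 757--777.

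\bibitem{LSW} N. Linial, A. Samorodnitsky and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica} 20 (2000), 545--568.

\bibitem{NV} H. H. Nguyen and V. Vu. Random matrices: law of the determinant. \emph{Ann. Probab.} 42 (2014), 146--167.

\bibitem{NVsurvey} H. H. Nguyen and V. Vu. Small ball probability, inverse theorems, and applications. arXiv:1301.0019.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SL} X. Shan and Y. Li. A note on ``The volume of random simplices from elliptical distributions in high dimension''. arXiv:2607.02169.

\bibitem{Sin} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35 (1964), 876--879.

\bibitem{Wel} L. R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20 (1974), 397--399.

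\end{thebibliography}

\end{document}
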